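\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\C{\mathscr C}\def\X{\mathcal X}\def\Ent{\mathbf H}
\def\RR{\mathcal R}\def\VV{\mathcal V}\def\SSS{\mathcal S}
\def\d{\mathrm d}\def\e{\mathrm e}\def\vv{\varepsilon}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Smoothing Threshold in Transportation Cost Inequalities
for Neutral Functional SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neutral functional SPDEs on a Hilbert space with an analytic
semigroup, Lipschitz coefficients and a bounded diffusion coefficient. The
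neutral term is $G=Kg$, where $K$ is a fixed bounded operator and $g$ is
Lipschitz. We characterize those $K$ for which the quadratic transportation
cost inequality under the uniform metric holds for all such equations with
$G$ a strict contraction. For a non-positive self-adjoint generator with
dyadic spectral projections $P_k$, the condition is $\sum_k\|P_kK\|^2<\infty$.
If it is violated, the inequality fails for an equation with zero initial
datum and additive noise. For the one-dimensional heat equation with $K=I$,
H\"older data and a positive minimal delay in $G$, each elapsed delay period
costs at most one logarithm of the entropy. This loss is optimal for
space-time white noise when the time horizon does not exceed the length of the
memory.
\end{abstract}

\section{Introduction}

For Borel probability measures $\mu,\nu$ on a Polish space $(E,\d)$ and
$p\geq1$, put
\[
W_p(\nu,\mu):=\inf_\pi\Big(\int\d(x,y)^p\,\pi(\d x,\d y)\Big)^{1/p},
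\qquad
\Ent(\nu|\mu):=\int\log\frac{\d\nu}{\d\mu}\,\d\nu .
\]
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and the entropy is
$+\infty$ unless $\nu\ll\mu$. The notation $\mu\in T_p(C)$ stands for the
transportation cost inequality (TCI)
\[
W_p^2(\nu,\mu)\leq2C\,\Ent(\nu|\mu)\quad\text{for all }\nu .
\]
The inequality $T_1$ amounts to Gaussian integrability of the distance
\cite[Theorem 2.3]{DGW}. The stronger inequality $T_2$, found by Talagrand
\cite{Ta} for Gaussian measures, also carries local information, such as the
Poincar\'e inequality \cite{OV}.

On path spaces, $T_2$ is usually obtained from the Girsanov coupling of
Djellout, Guillin and Wu \cite{DGW}. For stochastic partial differential
equations (SPDEs) see Wu and Zhang \cite{WZ}, Khoshnevisan and Sarantsev
\cite{KS}, and Shang and Zhang \cite{SZ}. Bao and Yuan \cite{BY} applied the
method to the neutral equation
\begin{equation}\label{eq}
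\d[X(t)+G(X_t)]=[AX(t)+b(X_t)]\,\d t+\sigma(X_t)\,\d W(t),\qquad X_0=\xi .
\end{equation}
They obtain $T_2$ under the uniform metric on $[0,T]$ when $(-A)^\alpha G$ is
Lipschitz and a smallness condition holds. That condition contains an integral
of the form $\int_0^Tt^{\alpha-1}\e^{ct}\d t$, so it restricts $T$ and
excludes $\alpha=0$. Bao, Wang and Yuan \cite[Section 4]{BWY} treat
self-adjoint $A$ under a monotonicity condition linking $A$ and $G$; their
model case is that of a Lipschitz $AG$. In finite dimensions, both papers ask
only that $G$ be a strict contraction.

This raises the question of how much spatial smoothing the neutral term really
needs. We measure smoothing by writing $G=Kg$, with $K$ a bounded operator and
$g$ Lipschitz, and we set
\begin{equation}\label{Lam}
\Lambda(a,c):=\sup_{|v|=1}\int_a^c|(A\e^{sA}K)^*v|\,\d s .
\end{equation}
For analytic semigroups, and under the hypotheses of \cite{BY} on $b$ and
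$\sigma$, we prove the following.
\begin{itemize}
\item If $\Lambda(0,T)<\infty$, then $T_2$ holds whenever $G$ is a strict
contraction, with no restriction on $T$ (Theorem \ref{T1}).
\item If $\Lambda(0,T)=\infty$, then $T_2$ fails for some $g$ with arbitrarily
small Lipschitz constant, with $b=0$, $\xi=0$ and additive noise of rank one
(Theorem \ref{T3}). The solution is nevertheless unique and H\"older
continuous, and its law satisfies $T_1$.
\item For the Dirichlet Laplacian on an interval and
$K=\log^{-\gamma}(\e-A)$, the first alternative occurs exactly when
$\gamma>1/2$. Suppose that $0\le\gamma<1/2$, the initial datum is H\"older
regular, all delays in $G$ are at least $\tau_0$, and
$m\tau_0<T\le(m+1)\tau_0$. Then
\[
W_2^2\le C\,\Ent\,\log^{m(1-2\gamma)}(\e+1/\Ent).
\]
If $m\ge1$ and $T$ does not exceed the length of the memory, this order is
optimal as $\Ent\to0$, even for additive space-time white noise
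(Theorem \ref{T4}).
\end{itemize}

The condition $\Lambda(0,T)<\infty$ is known in deterministic systems theory
as admissibility, or structured maximal regularity, with respect to continuous
functions. For $K=I$ it forces $A$ to be bounded, by Baillon's theorem
\cite{Ba}; see also \cite{JSW}. Preu{\ss}ler and Schwenninger \cite{PS} showed
that it improves itself to smallness on short intervals. For diagonal systems
with scalar inputs, Jacob et al.\ \cite{JPPRS} characterized it by a dyadic
sum. Inputs which excite a different frequency on each dyadic time scale
appear there and in Kato's example \cite[Example 2.3]{JSW}, and we use them
too.

Our main contribution is the lower bounds, which do not follow from the
failure of maximal regularity alone. Our solutions live in H\"older spaces,
where maximal regularity does hold, and every coupling has to be ruled out,
not just the Girsanov one. We build neutral terms which use the start of the
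noise as a clock, and which at prescribed times write an amplified and folded
copy of one random variable into the path.

Section 2 proves the sufficient condition, and Section 3 gives a weaker TCI
that needs no smoothing. Necessity is proved in Section 4. Section 5 is
devoted to the heat equation.

\section{TCI for Smoothing Neutral Terms}

Let $(H,\<\cdot,\cdot\>,|\cdot|)$ be a real separable Hilbert space, and $W$ a
cylindrical Wiener process on $H$ with its augmented natural filtration. Fix
$\tau,T>0$. The spaces $\C:=C([-\tau,0];H)$ and $\X:=C([0,T];H)$ carry the
uniform norm $\|\cdot\|_\infty$, and all TCIs refer to the uniform metric on
$\X$. Segments are denoted by $x_t:=x(t+\cdot)\in\C$. Constants $c,C>0$ may
change from line to line. Our standing hypotheses are these.

\begin{enumerate}
\item[(H1)] $A$ generates an analytic $C_0$-semigroup on $H$.
\item[(H2)] $b:\C\to H$ is Lipschitz. The map $\sigma:\C\to\mathscr L(H)$ is
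bounded in operator norm and satisfies
$\|\sigma(\eta)-\sigma(\eta')\|_{HS}\le C\|\eta-\eta'\|_\infty$. Moreover
$\int_0^Ts^{-2\beta}\|\e^{sA}\sigma(0)\|_{HS}^2\,\d s<\infty$ for some
$\beta\in(0,1/2)$.
\item[(H3)] $G=Kg$, where $K\in\mathscr L(H)$ and $g:\C\to H$ is Lipschitz.
\end{enumerate}

For $f\in\X_0:=\{f\in\X:f(0)=0\}$ define
\[
\RR f(t):=-Kf(t)-A\int_0^t\e^{sA}Kf(t-s)\,\d s
\]
whenever the integral lies in $\mathscr D(A)$, and put
\[
\VV X(t):=\e^{tA}\xi(0)+\int_0^t\e^{(t-s)A}b(X_s)\,\d s
+\int_0^t\e^{(t-s)A}\sigma(X_s)\,\d W(s).
\]
Let $[f]_{\theta,t}$ be the $\theta$-H\"older seminorm on $[0,t]$. For
processes we write
\[
\|X\|_t^2:=\E\sup_{0\le s\le t}|X(s)|^2,\qquad
\|X\|_{\theta,t}^2:=\E[X]_{\theta,t}^2 .
\]
Let $\mathscr H$ be the set of continuous adapted processes with $X_0=\xi$ and
$\|X\|_T<\infty$. A \emph{mild solution} of \eqref{eq} is an $X\in\mathscr H$
such that
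\begin{equation}\label{mild}
X=\RR f_X+\VV X\ \text{ on }[0,T],\qquad f_X(t):=g(X_t)-g(\xi).
\end{equation}
Since $A\int_0^t\e^{sA}G(\xi)\,\d s=(\e^{tA}-I)G(\xi)$, this is the formula
used in \cite{BY}. The law of the solution on $\X$ is denoted by $\P_\xi$.

Part (ii) of the first lemma is a Hilbert space case of results in \cite{PS},
and part (iii) is a self-adjoint, operator-valued counterpart of
\cite[Theorem 2.3]{JPPRS}.

\begin{lem}\label{L1}
Assume {\rm(H1)}.

{\rm(i)} For disjoint intervals $(a_i,c_i)\subset(0,T)$ we have
$\sum_i\Lambda(a_i,c_i)^2\le\Lambda(0,T)^2$.

{\rm(ii)} If $\Lambda(0,T)<\infty$, then $\Lambda(0,\delta)\to0$ as
$\delta\to0$, and $\RR$ maps $\X_0$ into itself. If in addition $f=0$ on
$[0,a]$, then $|\RR f(t)+Kf(t)|\le\Lambda(0,t-a)\sup_{[0,t]}|f|$ for $t\ge a$.

{\rm(iii)} Let $A$ be self-adjoint and non-positive. For $k\ge1$ let $P_k$ be
the spectral projection of $-A$ for $[2^{k-1},2^k)$, and $s_k:=\|P_kK\|$. Then
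\begin{equation}\label{dy}
\Lambda(\delta,T)\le T\|K\|+2\Big(\sum_{k\ge1}s_k^2\e^{-2^k\delta}\Big)^{1/2},
\qquad0\le\delta\le T,
\end{equation}
and $\Lambda(0,T)<\infty$ if and only if $\sum_ks_k^2<\infty$.
\end{lem}

\begin{proof}
(i) Put $B_s=(A\e^{sA}K)^*$. Take finitely many unit vectors $v_i$, numbers
$\lambda_i\ge0$ with $\sum\lambda_i^2=1$, and independent random signs
$\epsilon_i$. The vector $v=\sum\epsilon_i\lambda_iv_i$ satisfies $\E|v|\le1$
and $\lambda_iB_sv_i=\E[\epsilon_iB_sv]$. Hence
\[
\sum_i\lambda_i\int_{a_i}^{c_i}|B_sv_i|\,\d s\le\E\int_0^T|B_sv|\,\d s
\le\Lambda(0,T).
\]
Optimize over the $v_i$ and the $\lambda_i$.

(ii) If $\Lambda(0,\delta)>c$ for all $\delta$, monotone convergence gives
infinitely many disjoint intervals with $\Lambda(a_i,c_i)>c$, contrary to (i).
By duality,
\begin{equation}\label{dual}
\Big|\int_a^cA\e^{sA}Ku(s)\,\d s\Big|\le\Lambda(a,c)\sup|u|,\qquad 0<a<c.
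\end{equation}
So the continuous functions
$t\mapsto\int_{\delta\wedge t}^tA\e^{sA}Kf(t-s)\,\d s$ converge uniformly as
$\delta\to0$. As $A$ is closed, the remaining claims follow.

(iii) For $|v|=1$ we have
$|B_sv|\le\|K\|+\sum_ks_k2^k\e^{-2^{k-1}s}|P_kv|$. Integration and the
Cauchy--Schwarz inequality give \eqref{dy}. Conversely,
$\e^{-x}-\e^{-2x}\ge1/5$ on $[1/2,1]$, so
\[
\Lambda(2^{-k},2^{1-k})\ge\big\|K^*(\e^{2^{-k}A}-\e^{2^{1-k}A})\big\|\ge s_k/5 .
\]
Now apply (i).
\end{proof}

The second lemma collects standard estimates, valid for every $K$.

\begin{lem}\label{L2}
Assume {\rm(H1)} and {\rm(H2)}, and let $0<\theta<\beta$ and $t\le T$.

{\rm(i)} If $f\in\X_0$ is $\theta$-H\"older, then $\RR f\in\X_0$ and
$[\RR f]_{\theta,t}\le C[f]_{\theta,t}$. Moreover, for $0<\delta\le T$,
\begin{equation}\label{interp}
\sup_{[0,t]}|\RR f|\le(C+\Lambda(\delta,T))\sup_{[0,t]}|f|
+C\delta^\theta[f]_{\theta,t}.
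\end{equation}

{\rm(ii)} $[\int_0^\cdot\e^{(\cdot-s)A}u(s)\,\d s]_{\theta,t}
\le C\|u\|_{L^2(0,t;H)}$.

{\rm(iii)} For $X,Y\in\mathscr H$,
\[
\|\VV X-\VV Y\|_{\theta,t}\le C\|X-Y\|_t,\qquad
\|\VV X-\e^{\cdot A}\xi(0)\|_{\theta,t}\le C(1+\|\xi\|_\infty+\|X\|_t).
\]
\end{lem}

\begin{proof}
The first claim in (i) is H\"older maximal regularity for analytic semigroups
\cite[Theorem 4.3.1]{Lu}. Extend $f$ by zero to negative times. Then
\[
-\RR f(t)=\e^{\delta A}Kf(t)+\int_0^\delta A\e^{sA}K(f(t-s)-f(t))\,\d s
+\int_\delta^TA\e^{sA}Kf(t-s)\,\d s,
\]
and \eqref{interp} follows from \eqref{dual} and $\|A\e^{sA}\|\le C/s$.

Analyticity gives $\|\e^{(s+h)A}-\e^{sA}\|\le C\min(1,h/s)$, and hence
\begin{equation}\label{ker}
\int_0^h\|\e^{sA}\|^2\d s+\int_0^T\|\e^{(s+h)A}-\e^{sA}\|^2\d s\le Ch .
\end{equation}
This proves (ii) and handles the drift in (iii). Next,
\[
\|(\e^{(s+h)A}-\e^{sA})\sigma(0)\|_{HS}
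\le C(h/s)^\beta\|\e^{sA/2}\sigma(0)\|_{HS}.
\]
Thus the increments of the Gaussian process
$\int_0^\cdot\e^{(\cdot-s)A}\sigma(0)\,\d W$ have second moments at most
$Ch^{2\beta}$. By Kolmogorov's criterion its $\|\cdot\|_{\theta,T}$-norm is
finite.

Finally, let $\Psi(s)$ be $\sigma(X_s)-\sigma(Y_s)$ or
$\sigma(X_s)-\sigma(0)$, and let $I_\Psi$ be its stochastic convolution. For
large $p$, the Burkholder--Davis--Gundy inequality, \eqref{ker} and
Kolmogorov's criterion give
\[
\E[I_\Psi]_{\theta,t}^p\le C\,\E\sup_{s\le t}\|\Psi(s)\|_{HS}^p .
\]
Applied to the stopped integrand, this holds with $t$ replaced by any stopping
time bounded by $T$. Lenglart's domination inequality
\cite[Proposition IV.4.7]{RY} then lowers the exponent $p$ to $2$ on both
sides. (A reduction of this kind is used for TCIs in \cite{SZ}.)
\end{proof}

\begin{thm}\label{T1}
Let {\rm(H1)--(H3)} hold, and assume that $\Lip(G)<1$ and
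$\Lambda(0,T)<\infty$. Then \eqref{eq} has a unique mild solution for every
$\xi\in\C$, and $\P_\xi\in T_2(C)$ with $C$ independent of $\xi$.
\end{thm}

\begin{proof}
({\bf1}) Put $\SSS X:=\RR f_X+\VV X$. By Lemmas \ref{L1} and \ref{L2}, $\SSS$
maps $\mathscr H$ into itself, and $\|\SSS X-\SSS Y\|_t\le C_1\|X-Y\|_t$ for
all $t$. If $X=Y$ on $[0,a]$, the same lemmas give
\[
\|\SSS X-\SSS Y\|_{a+\delta}\le\kappa'\|X-Y\|_{a+\delta},\qquad
\kappa':=\Lip(G)+\Lip(g)\Lambda(0,\delta)+C\delta^\theta .
\]
Fix $\delta=T/n$ with $\kappa'<1$. For arbitrary $X$ and $Y$, compare both
with $Y+(X-Y)(\cdot\wedge a)$ to get
\[
\|\SSS X-\SSS Y\|_{a+\delta}\le(C_1+1)\|X-Y\|_a+\kappa'\|X-Y\|_{a+\delta}.
\]
Choose $\omega>0$ with $(C_1+1)\omega+\kappa'<1$. Then $\SSS$ is a strict
contraction for the complete metric $\sum_{i=1}^n\omega^i\|X-Y\|_{i\delta}$.
Consequently, if $U$ is continuous and adapted, $U(0)=0$ and
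$\|U\|_T<\infty$, the equation $X=\SSS X+U$ has a unique solution $X^U$ in
$\mathscr H$. By the Picard iteration, its restriction to $[0,t]$ depends only
on that of $U$. Therefore
\begin{equation}\label{stab}
\|X^U-X^{U'}\|_t\le C\|U-U'\|_t,\qquad t\le T .
\end{equation}

({\bf2}) We use the coupling of \cite{DGW}, as in \cite{BWY,BY}. Let $X$ be the
solution and $\nu=F\P_\xi$, where $F$ is bounded above and away from zero. Put
$\Q=F(X)\P$ and $\Ent=\Ent(\nu|\P_\xi)$. The martingale representation and
Girsanov theorems provide a predictable $h$ such that
$\tilde W=W-\int_0^\cdot h\,\d s$ is a cylindrical Wiener process under $\Q$
and $\E^\Q\int_0^T|h|^2\d s=2\Ent$.

From now on compute norms under $\Q$, and define $\VV$ and $\SSS$ with
$\tilde W$. This does not change the constants above. The process $X$ has law
$\nu$ and solves $X=\SSS X+U$, where by Lemma \ref{L2}(ii)
\begin{equation}\label{U}
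U(t):=\int_0^t\e^{(t-s)A}\sigma(X_s)h(s)\,\d s,\qquad
\|U\|_T+\|U\|_{\theta,T}\le C\sqrt\Ent .
\end{equation}
The solution of $Y=\SSS Y$ has law $\P_\xi$. So \eqref{stab} gives
$W_2(\nu,\P_\xi)\le\|X-Y\|_T\le C\sqrt\Ent$.

For a general density $F$ of finite entropy, normalize $(F\wedge n)\vee n^{-1}$.
The resulting measures converge to $\nu$ in total variation and their
entropies converge to $\Ent$. The lower semicontinuity of $W_2$ finishes the
proof.
\end{proof}

\begin{rem}
Since $\Lambda(\delta,T)\le C\log(T/\delta)$, finiteness of $\Lambda(0,T)$ does
not depend on $T$. It holds for $K=(-A)^{-\alpha}$ with $\alpha>0$, and
condition (A5) of \cite{BY} implies $\Lip(G)<1$. Thus Theorem \ref{T1} contains
\cite[Theorem 3.2]{BY} and removes its restriction on the horizon.
\end{rem}

\section{TCIs without Smoothing}

We now allow an arbitrary $K$ and an arbitrary Lipschitz constant, and assume
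instead:
\begin{enumerate}
\item[(H4)] For some $\tau_0\in(0,\tau]$, $g(\eta)$ depends only on the
restriction of $\eta$ to $[-\tau,-\tau_0]$.
\item[(H5)] The functions $\xi$ and $[0,T]\ni t\mapsto\e^{tA}\xi(0)$ are
H\"older continuous.
\end{enumerate}

\begin{thm}\label{T2}
Let {\rm(H1)--(H5)} hold, and let $m\ge0$ be the integer with
$m\tau_0<T\le(m+1)\tau_0$. Then \eqref{eq} has a unique mild solution, and its
paths are H\"older continuous. There are $C,q>0$ such that $\P_\xi\in T_1(C)$
and, whenever $0<\Ent:=\Ent(\nu|\P_\xi)<\infty$,
\begin{equation}\label{weak}
W_2^2(\nu,\P_\xi)\le C\,\Ent\,\big\{1+\Lambda(T\wedge\Ent^q,T)\big\}^{2m}.
\end{equation}
\end{thm}

\begin{proof}
({\bf1}) Fix $\theta\in(0,\beta)$ below the H\"older exponents in (H5). Apply
step (1) of the preceding proof with $K=0$. The equation $X=\VV X+U$ is then
uniquely solvable and its solutions satisfy \eqref{stab}. By Lemma
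\ref{L2}(iii) they also satisfy
\begin{equation}\label{hol}
\|X\|_{\theta,t}\le C(1+\|U\|_{\theta,t}).
\end{equation}
Put $T_i=T\wedge i\tau_0$. By (H4) and (H5),
\begin{equation}\label{steps}
\sup_{[0,T_{i+1}]}|f_X-f_Y|\le C\sup_{[0,T_i]}|X-Y|,\qquad
[f_X]_{\theta,T_{i+1}}\le C(1+[X]_{\theta,T_i}).
\end{equation}
In particular, $\RR f_X$ on $[0,T_{i+1}]$ is determined by $X$ on $[0,T_i]$.
Induction on $i$, using Lemma \ref{L2}(i) and \eqref{hol}, gives a unique
solution of \eqref{mild} and shows that $\|X\|_{\theta,T}<\infty$.

({\bf2}) Take $\nu$, $\Q$ and $U$ as in step (2) of the preceding proof. Under
$\Q$ we have a coupling of $\nu$ and $\P_\xi$ with
\[
X=\VV X+\RR f_X+U,\qquad Y=\VV Y+\RR f_Y .
\]
The same induction and \eqref{U} give
$\|X\|_{\theta,T}+\|Y\|_{\theta,T}\le C(1+\sqrt\Ent)$. Let
$u_i=\|X-Y\|_{T_i}$, so that $u_0=0$. By \eqref{stab}, \eqref{interp} and
\eqref{steps},
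\[
u_{i+1}\le C\big\{(1+\Lambda(\delta,T))u_i+\delta^\theta(1+\sqrt\Ent)
+\sqrt\Ent\big\}.
\]
Take $q=1/(2\theta)$ and $\delta=T\wedge\Ent^q$. Then
$\delta^\theta(1+\sqrt\Ent)\le(1+T^\theta)\sqrt\Ent$, and so
$u_{m+1}\le C(1+\Lambda(\delta,T))^m\sqrt\Ent$. This is \eqref{weak}. It
extends to general $\nu$ as before, because its right side is continuous in
$\Ent>0$.

({\bf3}) As $\Lambda(\delta,T)\le C\log(T/\delta)$, \eqref{weak} implies
$W_2^2\le C(1+\Ent)$. Let $\nu$ be $\P_\xi$ conditioned on
$\{\|x\|_\infty>R\}$, if that set has positive measure. Then
$W_2(\nu,\P_\xi)\ge R-C$, and hence $\P_\xi(\|x\|_\infty>R)\le C\e^{-cR^2}$.
By \cite[Theorem 2.3]{DGW}, this Gaussian tail bound implies $T_1$.
\end{proof}

\section{Failure of the Quadratic TCI}

Let $\tri(u):=\dist(u,2\mathbb Z)$. This function takes values in $[0,1]$ and
has slope $\pm1$ between consecutive integers. Our lower bounds rest on the
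next lemma. It uses small perturbations of the density, as in the derivation
of the Poincar\'e inequality from $T_2$ in \cite{OV}.

\begin{lem}\label{L3}
Let $\mu$ be a probability measure on $\X_0$ with finite second moment, and let
$\zeta:\X_0\to\mathbb R$ be $1$-Lipschitz and not $\mu$-a.s.\ constant. There
are $L_0\ge1$ and $c_1>0$, depending only on the law of $\zeta$, with the
following property. Let $L\ge L_0$, $\vv\in(0,1]$, $\vartheta\in\mathbb R$ and
$\chi:=\zeta/\vv+\vartheta$. Suppose that
\begin{equation}\label{phase}
\mu\big(\dist(\chi,\mathbb Z)\le L^{-2}\big)\le2L^{-2},
\end{equation}
and that some $1$-Lipschitz function $y$ satisfies
\begin{equation}\label{fold}
\mu\big(|y-\vv L\tri(\chi)|>\vv L^{-4}\big)\le L^{-5}.
\end{equation}
Then, with $\delta:=\vv L^{-4}$, there is a probability measure $\nu$ such that
\[
\Ent(\nu|\mu)\le\delta^2,\qquad W_2(\nu,\mu)\ge c_1L\delta .
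\]
\end{lem}

Averaging over $\vartheta\in[0,1]$ shows that, for any $L$ and $\vv$, some
$\vartheta$ satisfies \eqref{phase}. Its choice depends only on $L$, $\vv$ and
the law of $\zeta$.

\begin{proof}
Let $B=\{\zeta>\mu(\zeta)\}$ and $\nu=\big(1+\delta(1_B-\mu(B))\big)\mu$. Then
$\nu\le2\mu$, $\Ent(\nu|\mu)\le\delta^2$ and
\[
\nu(\zeta)-\mu(\zeta)=c_0\delta,\qquad c_0:=\mu\big((\zeta-\mu(\zeta))^+\big)>0 .
\]
Truncating $y$, we may assume that $0\le y\le\vv L$. Then
$D:=|y-\vv L\tri(\chi)|$ satisfies $\mu(D)\le2\delta$ and $\nu(D)\le4\delta$.
Let $\mathcal N$ be the set in \eqref{phase}. We claim that for paths $x,x'$
at distance $d$,
\[
|\zeta(x)-\zeta(x')|\le d\,1_{\mathcal N}(x)+\frac{L^2d^2}{\vv}
+\frac{d+D(x)+D(x')}{L}.
\]
If $x\in\mathcal N$ or $d>\vv L^{-2}$, one of the first two terms is at least
$d$. Otherwise $\chi(x)$ and $\chi(x')$ lie between the same consecutive
integers, and
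\[
L|\zeta(x)-\zeta(x')|=\vv L\,|\tri(\chi(x))-\tri(\chi(x'))|\le d+D(x)+D(x').
\]
This proves the claim. Integrate it against an optimal coupling with
$x\sim\mu$ and $x'\sim\nu$, and write $W_2(\nu,\mu)=uL\delta$. We get
$c_0\le\sqrt2\,u+u^2+u+6/L$. So we may take $L_0=1\vee(12/c_0)$ and
$c_1=1\wedge(c_0/8)$.
\end{proof}

Equation \eqref{eq} is autonomous, so the neutral term cannot refer to time
directly. It can, however, see where in the current segment the path left
zero.

\begin{lem}\label{L4}
Let $\ell,r>0$ and $\tau_0+r\le t_*\le\tau$. Let $f\in C^1(\mathbb R;H)$ have
compact support in $(0,r)$ and satisfy $|f|\le1$. Define
\[
\Phi(\eta)=\Phi[f,t_*,\ell](\eta):=
-\int_0^r\Big(1\wedge\ell^{-1}\max_{[-\tau,\,s-t_*]}|\eta|\Big)f'(s)\,\d s .
\]
Then $\Phi$ satisfies {\rm(H4)}, $\Phi(0)=0$, $|\Phi|\le1$ and
$\Lip(\Phi)\le\|f'\|_{L^1}/\ell$. Let $x\in\X_0$ be extended by zero to
$[-\tau,0]$. Then $\Phi(x_t)=0$ for $t\le t_*-r$. If $|x(\rho)|\ge\ell$ for
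some $\rho>0$, there is a probability measure $\pi$ on $[0,\rho]$ such that
\begin{equation}\label{clock}
\Phi(x_t)=\int f(t_*-t+u)\,\pi(\d u),\qquad0\le t\le\tau\wedge T .
\end{equation}
\end{lem}

\begin{proof}
The factor in brackets is a continuous non-decreasing function of $s$ with
values in $[0,1]$. By integration by parts, $\Phi(\eta)$ is the integral of $f$
against its Stieltjes measure, so $|\Phi|\le1$. For $\eta=x_t$ with
$t\le\tau$, the factor equals $\varpi(s+t-t_*)$, where
$\varpi(u):=1\wedge\ell^{-1}\max_{[-\tau,u]}|x|$. We have $\varpi(u)=0$ for
$u\le0$. If $|x(\rho)|\ge\ell$, then $\varpi(u)=1$ for $u\ge\rho$, and
\eqref{clock} holds with $\pi=\d\varpi$. The other claims are immediate.
\end{proof}

\begin{thm}\label{T3}
Let {\rm(H1)} hold, and let $K\in\mathscr L(H)$ satisfy $\Lambda(0,T)=\infty$.
Take $b=0$ and $\xi=0$. For every $\kappa>0$ there are a constant rank-one
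operator $\sigma$ and a bounded map $g$ satisfying {\rm(H4)}, $g(0)=0$ and
$\Lip(g)\le\kappa$, such that $\P_0\notin T_2(C)$ for every $C>0$.
\end{thm}

Theorem \ref{T2} applies to this equation. So it is well posed, its solution
is H\"older continuous, and $\P_0$ satisfies $T_1$.

\begin{proof}
We may assume that $\kappa\|K\|\le1$. Put $\tau_0=(\tau\wedge T)/4$.

({\bf1}) \emph{The noise can be read off the path.} Choose a unit vector
$v_*\in\mathscr D(A^*)$ and $v_0\in\mathscr D(A)$ with $\<v_0,v_*\>=1$. Let
$\sigma=\<\cdot,v_*\>v_0$ and $w=\<W,v_*\>$. The stochastic convolution is
\begin{equation}\label{Z}
Z(t)=w(t)v_0+\int_0^tw(s)\,\e^{(t-s)A}Av_0\,\d s .
\end{equation}
Let $g$ be any map satisfying (H4), $g(0)=0$ and $\Lip(g)\le\kappa$, and let
$X$ be the solution. Put $J(t)=\int_0^t\e^{sA}G(X_{t-s})\,\d s$. Then
$X+G(X_\cdot)=Z-AJ$ and $J'=AJ+G(X_\cdot)=Z-X$. Pairing the first identity
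with $v_*$ gives
\[
w(t)=\<X(t)+G(X_t),v_*\>-\int_0^t\<X(s),A^*v_*\>\,\d s .
\]
This formula and \eqref{Z} express $Z$, and hence $AJ=Z-X-G(X_\cdot)$, as the
value at $X$ of a Lipschitz map on $\X_0$. The same is then true of
\begin{equation}\label{window}
AJ(t)-\e^{rA}AJ(t-r)=A\int_0^r\e^{sA}Kg(X_{t-s})\,\d s,\qquad0\le r\le t\le T,
\end{equation}
with a Lipschitz bound $C_0$ independent of $r$, $t$ and $g$.

On $[0,\tau_0]$ we have $X=Z$. Define
\[
M(t):=\max_{[0,t]}\<Z,v_*\>,\qquad\zeta(x):=\max_{[0,\tau_0]}\<x,v_*\> .
\]
The law of $\zeta(X)=M(\tau_0)$ does not depend on $g$. For $t>0$ the variable
$\<Z(t),v_*\>$ is a non-degenerate Gaussian. So $\zeta(X)$ is not constant,
and $Z(t)\ne0$ a.s. Since $\<Z,v_*\>-w$ is of class $C^1$, the maximum
$M(\tau_0)$ is a.s.\ not attained at $\tau_0$. Therefore
$\P(M(\tau_0-r)\ne M(\tau_0))\to0$ as $r\to0$.

({\bf2}) \emph{Construction of $g$.} For $j\ge1$ put $a_j=2^{-j-1}\kappa$ and
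$t_j=(2+2^{-j})\tau_0$. We make the following choices in order.
\begin{enumerate}
\item[(a)] Choose $0<r_j\le2^{-j-2}\tau_0$ with
$\P(M(\tau_0-r_j)\ne M(\tau_0))\le j^{-5}/2$.
\item[(b)] Choose a unit vector $v_j$ and a $C^1$ function $f_j$ with compact
support in $(0,r_j)$ and $|f_j|\le1$, such that $I_j(0)=j$, where
\[
I_j(u):=\frac{a_j}{C_0}\int_0^{r_j}\<A\e^{sA}Kf_j(s+u),v_j\>\,\d s .
\]
This is possible by duality and rescaling of $f_j$, since
$\Lambda(0,r_j)=\infty$.
\item[(c)] Choose $0<\rho_j\le r_j$ such that $f_j=0$ on $[0,2\rho_j]$ and
$|I_j-j|\le j^{-4}$ on $[0,\rho_j]$.
\item[(d)] Choose $\ell_j>0$, non-increasing in $j$, with
$\P(|Z(\rho_j)|<\ell_j)\le j^{-5}/2$.
\item[(e)] Put $\vv_j=1\wedge(\ell_j/\|f_j'\|_{L^1})$. Choose $\vartheta_j$
such that $\chi_j:=\zeta/\vv_j+\vartheta_j$ satisfies \eqref{phase} with
$L=j$.
\end{enumerate}
With $\Phi_j=\Phi[f_j,t_j,\ell_j]$, define
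\[
g(\eta):=\sum_{j\ge1}a_j\vv_j
\tri\Big(\vv_j^{-1}\max_{[-\tau,\,\tau_0-t_j]}\<\eta,v_*\>+\vartheta_j\Big)
\Phi_j(\eta).
\]
By Lemma \ref{L4} and (e), the $j$th term is bounded by $a_j$ and is
$2a_j$-Lipschitz. Thus $g$ is bounded, $g(0)=0$, $\Lip(g)\le\kappa$, and (H4)
holds.

({\bf3}) \emph{The folded copy.} Fix $j$ and work on the event
\[
\{M(\tau_0-r_j)=M(\tau_0)\}\cap\{|Z(\rho_j)|\ge\ell_j\},
\]
whose probability is at least $1-j^{-5}$. Let $t\in[t_j-r_j,t_j]$. If $i<j$,
then $t\le t_i-r_i$, so $\Phi_i(X_t)=0$. If $i>j$, then $t\ge t_i+\rho_j$ and
$|X(\rho_j)|\ge\ell_i$, so $\Phi_i(X_t)=0$ by \eqref{clock}. The maximum in the
$j$th term of $g(X_t)$ equals $M(\tau_0+t-t_j)=\zeta(X)$. Hence there is a
probability measure $\pi$ on $[0,\rho_j]$ such that
\[
g(X_{t_j-s})=a_j\vv_j\tri(\chi_j(X))\int f_j(s+u)\,\pi(\d u),
\qquad0\le s\le r_j .
\]
Take $(t,r)=(t_j,r_j)$ in \eqref{window} and pair with $v_j/C_0$. By step (1)
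this defines a $1$-Lipschitz function $y_j$ on $\X_0$. On our event,
$y_j(X)=\vv_j\tri(\chi_j(X))\int I_j\,\d\pi$. By (c), \eqref{fold} holds with
$L=j$. For every $j\ge L_0$, Lemma \ref{L3} gives $\nu_j\ne\P_0$ with
$W_2^2(\nu_j,\P_0)\ge c_1^2j^2\,\Ent(\nu_j|\P_0)$ and finite entropy.
\end{proof}

\begin{cor}\label{Cor}
Let {\rm(H1)} hold and fix $K\in\mathscr L(H)$. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] For all $b,\sigma,g$ satisfying {\rm(H2)}, {\rm(H3)} and
$\Lip(Kg)<1$, and all $\xi\in\C$, equation \eqref{eq} has a unique mild
solution whose law satisfies $T_2(C)$ for some $C$.
\item[{\rm(b)}] The same holds in the special case where $b=0$, $\xi=0$,
$\sigma$ is constant of rank one, and $g$ satisfies {\rm(H4)}.
\item[{\rm(c)}] $\Lambda(0,T)<\infty$.
\end{enumerate}
If $A$ is self-adjoint and non-positive, they are equivalent to
$\sum_k\|P_kK\|^2<\infty$. If $K=I$, they are equivalent to the boundedness
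of $A$.
\end{cor}

\begin{proof}
Combine Theorems \ref{T1} and \ref{T3} with Lemma \ref{L1}(iii). The last claim
reduces to Baillon's theorem: for $K=I$, (c) gives
$\|\e^{tA}-I\|\le\Lambda(0,t)\to0$, so $A$ is bounded. The converse is clear.
\end{proof}

\section{Sharp TCIs for the Neutral Heat Equation}

As in \cite[Example 3.3]{BY}, let $H=L^2(0,\pi)$ and let $A$ be the Dirichlet
Laplacian, with orthonormal eigenvectors $e_n$ and $Ae_n=-n^2e_n$. Space-time
white noise corresponds to $\sigma=I$, which satisfies (H2) with $\beta<1/4$.
For $\gamma\ge0$ define
\[
Ke_n:=\log^{-\gamma}(\e+n^2)\,e_n .
\]
Then $s_k\le Ck^{-\gamma}$ for all $k$, and $s_k\ge ck^{-\gamma}$ for odd $k$.
So the conditions of Corollary \ref{Cor} hold if and only if $\gamma>1/2$.
Below this threshold we can determine the exact loss.

\begin{thm}\label{T4}
Let $A$ and $K$ be as above with $0\le\gamma<1/2$. Let $0<\tau_0\le\tau$ and
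$m\tau_0<T\le(m+1)\tau_0$, where $m\ge1$ is an integer.

{\rm(i)} Under {\rm(H2)--(H5)} there is $C>0$ such that, whenever
$0<\Ent:=\Ent(\nu|\P_\xi)<\infty$,
\[
W_2^2(\nu,\P_\xi)\le C\,\Ent\,\log^{m(1-2\gamma)}(\e+1/\Ent).
\]

{\rm(ii)} Assume also that $T\le\tau$, and take $b=0$, $\sigma=I$, $\xi=0$. Let
$\varphi:[0,\infty)\to[0,\infty)$ be non-decreasing, with
$\varphi(u)=o\big(u\log^{m(1-2\gamma)}(1/u)\big)$ as $u\to0$. For every
$\kappa>0$ there is a map $g$ satisfying {\rm(H4)} and $\Lip(g)\le\kappa$ for
which no constant $C$ gives
$W_2^2(\nu,\P_0)\le C\varphi(\Ent(\nu|\P_0))$ for all $\nu$ of finite entropy.
In particular, $T_2$ fails for some such $g$.
\end{thm}

\begin{proof}
By \eqref{dy}, $\Lambda(\delta,T)^2\le C\log^{1-2\gamma}(\e+1/\delta)$, so (i)
follows from Theorem \ref{T2}. For (ii) we amplify the folded copy $m$ times,
at the instants $t_i:=iT/m$, $1\le i\le m$. We may assume that $\kappa\le1$.
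Put
\[
Z(t):=\int_0^t\e^{(t-s)A}\d W(s),\qquad
\zeta(x):=\max_{[0,\,t_1-\tau_0]}\<x,e_1\> .
\]
Our map $g$ will be orthogonal to $e_1$. Hence $\<X,e_1\>=\<Z,e_1\>$, and the
law of $\zeta(X)=\zeta(Z)$ is non-degenerate and independent of $g$.

({\bf1}) \emph{One block.} For a large integer $N$ put
\[
r=2^{-20N},\quad\rho=2^{-24N},\quad\ell=2^{-8N},\quad\vv=2^{-9N},\quad
\bar\vv=(2\sqrt N)^m\vv .
\]
We require $r\le T/m-\tau_0$, $\rho\le\tau_0$ and $m<2^{10N}$. Constants below
do not depend on $N$. Let $Q_i$ be the projection onto the span of the $N$
vectors $e_{2^k+i}$, $10N<k\le11N$. These $m$ projections are mutually
orthogonal. Fix a non-zero $C^1$ function $\psi:\mathbb R\to[0,1]$ with compact
support in $(1,2)$, and set
\[
f_i(s):=\sum_{k=10N+1}^{11N}\psi(4^ks)\,e_{2^k+i}.
\]
The summands have disjoint supports in $(0,r)$. Thus
\begin{equation}\label{fi}
|f_i|\le1,\qquad\|f_i'\|_{L^1}\le CN,\qquad\rho\sup|f_i'|\le C2^{-2N}.
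\end{equation}
On each eigenspace $\RR$ has norm at most $2$ in the uniform norm, so
\begin{equation}\label{block}
\|\RR f\|_\infty\le2\sqrt N\,\|f\|_\infty\quad
\text{for }f\in\X_0\text{ with values in }Q_iH .
\end{equation}
Let $R_i:=\RR[f_i(t_i-\cdot)]$ and $\Gamma_i:=\|R_i\|_\infty$. For $n=2^k+i$ we
have $1\le n^2/4^k\le4$, and so
\[
\<R_i(t_i),e_n\>=\log^{-\gamma}(\e+n^2)\int_0^rn^2\e^{-n^2s}\psi(4^ks)\,\d s
\ge cN^{-\gamma}.
\]
For $t\ge t_i$ we have $R_i(t)=\e^{(t-t_i)A}R_i(t_i)$. Consequently
\begin{equation}\label{gain}
cN^{1/2-\gamma}\le\Gamma_i=\max_{[0,t_i]}|R_i|\le2\sqrt N .
\end{equation}

Given $a\in(0,1]$, put $L:=a^m\Gamma_1\cdots\Gamma_m$. Choose $\vartheta$ such
that $\chi:=\zeta/\vv+\vartheta$ satisfies \eqref{phase}. Define
\begin{align*}
\alpha_1(\eta)&:=\vv\tri\Big(\vv^{-1}\max_{[-\tau,-\tau_0]}\<\eta,e_1\>
+\vartheta\Big),\\
\alpha_{i+1}(\eta)&:=\bar\vv\wedge\max_{[-\tau,-\tau_0]}|Q_i\eta|,
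\qquad1\le i<m,
\end{align*}
and
\[
g^{a,N}:=a\sum_{i=1}^m\alpha_i\Phi_i,\qquad\Phi_i:=\Phi[f_i,t_i,\ell].
\]
Each $\alpha_i$ is $1$-Lipschitz and bounded by $\bar\vv$. By Lemma \ref{L4}
and \eqref{fi}, $\Lip(g^{a,N})\le am(1+CN\bar\vv/\ell)\le2am$ for large $N$.

We shall take $g=\sum_{j\ge1}g^{a_j,N_j}$, with $a_j=2^{-j-1}\kappa/m$ and
large integers $N_j$ such that $N_{j+1}\ge2N_j$. Then $g(0)=0$,
$\Lip(g)\le\kappa$, (H4) holds, and $X=Z$ on $[0,\tau_0]$. Different blocks use
different eigenvectors. So for $(a,N)=(a_j,N_j)$, whatever the other blocks
are,
\begin{equation}\label{Qi}
Q_iX=Q_iZ+a\,\RR[\alpha_i(X_\cdot)\Phi_i(X_\cdot)].
\end{equation}

({\bf2}) \emph{The noise.} Let $\Omega_N$ be the event that
\[
|Z(\rho)|\ge\ell,\qquad\max_i\|Q_iZ\|_\infty\le2^{-N/2}\vv,\qquad
\sup_{|t-t'|\le r}|\<Z(t)-Z(t'),e_1\>|\le2^{-N/2}\vv .
\]
We claim that $\P(\Omega_N^c)\le C2^{-N}$. The coordinates $Z_n=\<Z,e_n\>$ are
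independent Ornstein--Uhlenbeck processes with rates $n^2$. For
$n\le\rho^{-1/2}=2^{12N}$, the variance of $Z_n(\rho)$ is at least $\rho/3$. By
Chebyshev's inequality, $|Z(\rho)|^2\ge2^{-12N}/6\ge\ell^2$ outside an event of
probability at most $8\cdot2^{-12N}$.

For the other two conditions, split $[0,T]$ into intervals of length $n^{-2}$
and $r$ respectively. Gaussian tail bounds give
\begin{gather*}
\P\Big(\max_{[0,T]}|Z_n|>u/n\Big)\le Cn^2\e^{-cu^2},\\
\P\Big(\sup_{|t-t'|\le r}|Z_1(t)-Z_1(t')|>u\sqrt r\Big)\le Cr^{-1}\e^{-cu^2}.
\end{gather*}
Apply the first bound with $u=2^{N/2}/\sqrt N$ to the $mN$ indices
$n\in[2^{10N},2^{11N+1}]$ of the block, and the second with $u=2^{N/2}$. This
proves the claim.

({\bf3}) \emph{The cascade.} Work on $\Omega_N$, and write $\approx$ for
equality up to an error of size at most $CN^C2^{-N/2}\vv$. Put
\[
B_1:=\vv\tri(\chi(X)),\qquad B_{i+1}:=a\Gamma_iB_i,\quad1\le i\le m .
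\]
By \eqref{gain}, all these numbers lie in $[0,\bar\vv]$. We prove by induction
on $i$ that
\begin{align}
\alpha_i(X_t)&\approx B_i&&\text{for }t\in[t_i-r,t_i+\rho]\cap[0,T],\label{i1}\\
Q_iX(t)&\approx aB_iR_i(t)&&\text{for }t\in[0,T].\label{i2}
\end{align}
For $i=1$, \eqref{i1} follows from the third condition in $\Omega_N$, because
the maximum in $\alpha_1(X_t)$ is $\max_{[0,t-\tau_0]}Z_1$.

Assume \eqref{i1}. By \eqref{clock} and \eqref{fi}, both $\Phi_i(X_t)$ and
$f_i(t_i-t)$ vanish outside $[t_i-r,t_i+\rho]$, and they differ by at most
$C2^{-2N}$. Hence $\alpha_i(X_t)\Phi_i(X_t)\approx B_if_i(t_i-t)$ on $[0,T]$.
Now \eqref{Qi}, \eqref{block} and the second condition in $\Omega_N$ give
\eqref{i2}.

Assume \eqref{i2} with $i<m$, and let $t_{i+1}-r\le t\le T$. Since $T\le\tau$
and $r\le T/m-\tau_0$, the interval $[t-\tau,t-\tau_0]$ contains $[0,t_i]$. By
\eqref{gain}, the maximum of $|Q_iX|$ over this interval is
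$\approx aB_i\Gamma_i=B_{i+1}$. Truncation at $\bar\vv$ does not increase the
error, so \eqref{i1} holds for $i+1$. This completes the induction.

({\bf4}) \emph{Conclusion.} The function $y(x):=\|Q_mx\|_\infty$ is
$1$-Lipschitz. By \eqref{i2},
\[
y(X)\approx B_{m+1}=\vv L\tri(\chi(X))\quad\text{on }\Omega_N,
\]
and by \eqref{gain},
\[
ca^mN^{m(1/2-\gamma)}\le L\le(2\sqrt N)^m .
\]
For fixed $a$ and large $N$, it follows that $L\ge L_0$ and that \eqref{fold}
holds. The number $\delta=\vv L^{-4}$ tends to zero as $N\to\infty$, and
$\log(1/\delta^2)\le CN$. Lemma \ref{L3} therefore gives $\nu$ with
\[
\Ent(\nu|\P_0)\le\delta^2,\qquad
W_2^2(\nu,\P_0)\ge ca^{2m}\,\delta^2\log^{m(1-2\gamma)}(1/\delta^2).
\]
None of these estimates depends on the other blocks. By the assumption on
$\varphi$, we can choose the $N_j$ successively so that for $(a,N)=(a_j,N_j)$
the last lower bound exceeds $j\varphi(\delta^2)$. The corresponding measures
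satisfy $W_2^2(\nu_j,\P_0)>j\varphi(\Ent(\nu_j|\P_0))$, which proves (ii).
\end{proof}

\begin{rem}
The argument of \cite{BY} estimates the neutral convolution by
$\int_0^T\|A\e^{sA}K\|\,\d s$. In the present example this integral is finite
only for $\gamma>1$. The true threshold is $1/2$ because the contributions of
different time scales are almost orthogonal.
\end{rem}

\begin{rem}
The optimality statements concern the class of all Lipschitz maps $g$, and our
examples are built from running maxima. Particular neutral terms can behave
better, and we do not decide the case of a superposition operator with one
discrete delay. At $\gamma=1/2$, Theorem \ref{T3} shows that $T_2$ can fail for
noise of rank one. We do not know whether it can fail there for space-time
white noise.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Ba} J.-B. Baillon, Caract\`ere born\'e de certains g\'en\'erateurs de
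semi-groupes lin\'eaires dans les espaces de Banach, \emph{C. R. Acad. Sci.
Paris} 290 (1980), 757--760.

\bibitem{BWY} J. Bao, F.-Y. Wang and C. Yuan, Transportation cost inequalities
for neutral functional stochastic equations, arXiv:1205.2184.

\bibitem{BY} J. Bao and C. Yuan, Transportation cost inequalities for neutral
functional SDEs, arXiv:1201.1474.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu, Transportation
cost-information inequalities and applications to random dynamical systems and
diffusions, \emph{Ann. Probab.} 32 (2004), 2702--2732.

\bibitem{JPPRS} B. Jacob, J. R. Partington, S. Pott, E. Rydhe and
F. L. Schwenninger, Laplace--Carleson embeddings and infinity-norm
admissibility, arXiv:2109.11465.

\bibitem{JSW} B. Jacob, F. L. Schwenninger and J. Wintermayr, A refinement of
Baillon's theorem on maximal regularity, arXiv:2008.00459.

\bibitem{KS} D. Khoshnevisan and A. Sarantsev, Talagrand concentration
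inequalities for stochastic partial differential equations, \emph{Stoch.
Partial Differ. Equ. Anal. Comput.} 7 (2019), 679--698.

\bibitem{Lu} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in
Parabolic Problems}, Birkh\"auser, 1995.

\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality, \emph{J. Funct.
Anal.} 173 (2000), 361--400.

\bibitem{PS} P. Preu{\ss}ler and F. L. Schwenninger, Implications of structured
continuous maximal regularity, arXiv:2605.12121.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.

\bibitem{SZ} S. Shang and T. Zhang, Quadratic transportation cost inequalities
under uniform distance for stochastic reaction diffusion equations driven by
multiplicative space-time white noise, arXiv:1904.13162.

\bibitem{Ta} M. Talagrand, Transportation cost for Gaussian and other product
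measures, \emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{WZ} L. Wu and Z. Zhang, Talagrand's $T_2$-transportation inequality
and log-Sobolev inequality for dissipative SPDEs and applications to
reaction-diffusion equations, \emph{Chinese Ann. Math. Ser. B} 27 (2006),
243--262.

\end{thebibliography}
\end{document}
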